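\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\indep}{\perp\!\!\!\perp}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\title{\bf Tests for high-dimensional partially linear regression models with slowly converging nuisance estimators}
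\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test whether $p_1$ coefficients vanish in a partially linear model whose nuisance function is fitted by an arbitrary machine learning method with error $r$. For well-conditioned covariates and sample size of order $n$, the quadratic-form statistic of Shi, Sun, Yang and Guo needs $nr^2=o(\sqrt{p_1})$ in the worst case. Orthogonalizing it with $p_1$ auxiliary regressions, each with error $r_m$, leads to the condition $nr^2r_m^2\sqrt{p_1}\to0$. We remove the factor $\sqrt{p_1}$. Under moment and sub-Gaussian conditions, and provided that $r_m^2\sqrt{p_1}\to0$, we obtain a standard normal null limit from $nr^2r_m^2\to0$ in two settings. In the first, the auxiliary regressions are sparse in well-conditioned sub-Gaussian features whose Gram matrix is known or has a sparse inverse. In the second, they belong to an arbitrary bounded finite class and $p_1=o(n^{2/3})$. If $nr_m^4\sqrt{p_1}\to0$, then $r$ need only be bounded. With Gaussian noise and $r\to0$, the tests have the local power of the oracle quadratic-form test. A lower bound for sparse Gaussian models of polynomial dimension shows that, up to logarithmic factors, no uniformly valid test retains this power when the original condition and both new conditions fail.
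\end{abstract}

\section{Introduction}

Consider a response $Y\in\R$, covariates of interest $X\in\R^{p_1}$ and nuisance covariates $Z\in\R^{p_2}$ that satisfy
\begin{align}
\label{model}
Y=X^\top\beta+g(Z)+\epsilon,\qquad \E(\epsilon\mid Z)=0,\qquad \epsilon\indep X\mid Z.
\end{align}
The function $g$ is unknown, and both dimensions may exceed the sample size. Our problem is to test
\begin{align}
\mathbb H_0:\beta=0\qquad\text{versus}\qquad\mathbb H_1:\beta\ne0.
\end{align}
We ask how accurately a machine learning (ML) method must estimate $g$ for a quadratic-form test to keep its level and its power.

Quadratic-form tests for dense alternatives were developed by \citet{zhong} and \citet{guo}, and extended to high-dimensional parametric nuisance components by \citet{chen}. For the partially linear model, \citet{shi} fit $\hat g$ by any ML method on one half of the data. On the other half, of size $n$, they compute
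\[
n^{-1}\sum_{i\ne j}\{Y_i-\hat g(Z_i)\}\{Y_j-\hat g(Z_j)\}X_i^\top X_j.
\]
Their Theorem 2.1 gives a normal null limit under trace and moment conditions, consistency of $\hat g$ in $L_4$, and the bias condition
\begin{align}
\label{shibias}
n\big\|\E[\{g(Z)-\hat g(Z)\}X]\big\|^2=o\big(\|\E XX^\top\|_F\big).
\end{align}
Let $r$ be the $L_2$ error of $\hat g$. For the rest of this introduction, suppose that the eigenvalues of $\E XX^\top$ and of $\E\,\mathrm{Cov}(X\mid Z)$ are bounded away from zero and infinity. The worst case of \eqref{shibias} is then
\begin{align}
\label{c1}
nr^2/\sqrt{p_1}\to0.
\end{align}

The usual way to weaken such a condition is to subtract from $X$ an estimate of $m(Z)=\E(X\mid Z)$. Let $r_m$ be the error per coordinate. For $p_1=1$ this gives the product-rate condition of \citet{dml},
\begin{align}
\label{c2}
nr^2r_m^2\to0.
\end{align}
In a quadratic form, however, the $p_1$ estimation errors can be aligned, and one arrives at $nr^2r_m^2\sqrt{p_1}\to0$. The closest earlier result is Theorem 5.1 of \citet{yang}, for an orthogonalized statistic in the sparse linear model. Its conditions are at least this strong when all $p_1$ auxiliary regressions have the same sparsity. Remark \ref{rem:fail} shows that the loss is a property of the statistic and not of its analysis.

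A second line of work dispenses with an accurate outcome regression. \citet{zhu} give a maximum-type test that tolerates a dense nuisance parameter. For a single coefficient, \citet{bradic} obtain the rate $n^{-1/2}+r_m^2$ in linear models, and \citet{gu1} and \citet{gu2} obtain optimal rates for general ML classes by balancing. These papers do not treat the accumulation of bias in a sum of $p_1$ squared scores.

Our main result is that the scalar condition \eqref{c2} suffices, without the factor $\sqrt{p_1}$. We assume moment and sub-Gaussian conditions and that $r_m^2\sqrt{p_1}\to0$. The last restriction costs nothing in rate, because \eqref{c2} implies \eqref{c1} when $r_m^2\sqrt{p_1}$ stays away from zero. No structure is imposed on $g$ or $\hat g$. Theorem \ref{thm:null} treats auxiliary regressions that are sparse in sub-Gaussian features with an estimable inverse Gram matrix, by a polynomial-time procedure. Corollary \ref{cor:class} treats every bounded finite function class, with no condition on the law of $Z$, when $p_1=o(n^{2/3})$. Both rest on the observation that errors aligned across many coordinates can be detected by pooling the coordinates, even if no single regression can see them.

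Theorem \ref{thm:null} also shows that $\hat g$ may be inconsistent if
\begin{align}
\label{c3}
nr_m^4\sqrt{p_1}\to0.
\end{align}
With Gaussian noise and $r\to0$, our tests have the same local power as the statistic built from the true regression functions. Finally, in sparse Gaussian models of polynomial dimension, we prove that one of \eqref{c1}--\eqref{c3} is necessary for this power, up to logarithmic factors. Unlike \citet{shi}, we need sub-Gaussian errors and some structure on $m$. The lower bound shows that \eqref{c1} cannot be improved without structure on $m$.

Section \ref{sec:main} constructs the test for sparse auxiliary regressions and derives its null distribution and power. Section \ref{sec:class} deals with general function classes, Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:disc} concludes. All proofs are in the Appendix.

\vspace{2mm}
{\noindent\bf Notations.}
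We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. A matrix $M$ has rows $M_{j\cdot}$ and columns $M_l$. The relation $A\asymp_p b$ means that $A/b$ and $b/A$ are both $O_p(1)$. Distributions and dimensions may change with $n$, while the generic positive constants $c$ and $C$ do not.

\section{Quadratic-form test statistics and their properties}
\label{sec:main}

Split an independent and identically distributed sample of size $N$ into parts $\D_1,\D_2,\D_3$, each of size of order $N$. Index $\D_3$ by $i=1,\dots,n$, and let $\E_1$ denote expectation given $\D_1$. Put
\[
g^*(Z)=\E(Y\mid Z),\qquad \eta=X-m(Z),\qquad \Sigma=\E\eta\eta^\top,\qquad \tau=\{\tr(\Sigma^2)\}^{1/2}.
\]
Under $\mathbb H_0$ we have $g^*=g$. For weights $a\in\R^n$ and vectors $x_1,\dots,x_n\in\R^{p_1}$, define
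\begin{align}
\label{T}
T(a,x)=\frac{\sum_{i\ne j}a_ia_jx_i^\top x_j}{\{2\sum_{i\ne j}a_i^2a_j^2(x_i^\top x_j)^2\}^{1/2}},
\end{align}
with $0/0=0$. The \emph{oracle statistic} is $T(e,\eta)$, where $e_i=Y_i-g^*(Z_i)=\eta_i^\top\beta+\epsilon_i$.

Let $\phi(Z)\in\R^q$ be a vector of features with $\E\phi_j^2\le1$, such as $Z$ itself or a basis expansion. Put $\Sigma_\phi=\E\phi\phi^\top$ and $L=\log(q\vee n)$, and choose $\lambda>0$ with
\begin{align}
\label{lambda}
L=o(\lambda^2),\qquad\lambda^2=o(n).
\end{align}
From $\D_1$ we obtain an ML estimator $\hat g$ of $g^*$, an estimator $\hat m$ of $m$, and estimators $\hat\theta_1,\dots,\hat\theta_q$ of the columns of $\Sigma_\phi^{-1}$. Write $\tilde X=X-\hat m(Z)$ and $\hat e_i=Y_i-\hat g(Z_i)$.

We use $\D_2$ to find the features that still affect $\tilde X$ as a whole. Take $\lceil16L\rceil$ disjoint blocks of $\D_2$, each of size $n_0=\lfloor|\D_2|/\lceil16L\rceil\rfloor$. Let $\hat U_j$ be a median, over the blocks $B$, of
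\begin{align}
\label{screen}
\frac1{n_0(n_0-1)}\sum_{i\ne i'\in B}\{\hat\theta_j^\top\phi(Z_i)\}\{\hat\theta_j^\top\phi(Z_{i'})\}\,\tilde X_i^\top\tilde X_{i'}.
\end{align}
Let $\hat J$ index the $\min(q,\lfloor n/L\rfloor)$ largest values of $\hat U_j$.

Finally we adjust the residuals on $\D_3$. Let $\Phi$ be the $n\times q$ matrix with rows $\phi(Z_i)^\top$, and let $a$ be the Euclidean projection of $\hat e$ onto
\begin{align}
\label{K}
\K=\big\{x\in\R^n:\ \Phi_j^\top x=0\ (j\in\hat J),\quad |\Phi_j^\top x|\le\lambda\|\Phi_j\|\ (j\le q),\quad \|x\|_\infty\le\lambda\big\}.
\end{align}
This is a convex quadratic program. Our statistic is $T_n=T(a,\tilde X)$, and Algorithm \ref{alg} lists the steps.

\begin{algorithm}[htb]
\caption{Test of $\mathbb H_0$ with pooled screening}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Step 1.} Fit $\hat g$, $\hat m$ and $\hat\theta_1,\dots,\hat\theta_q$ on $\D_1$.
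\STATE \textbf{Step 2.} On $\D_2$, rank the features by the medians of \eqref{screen} and form $\hat J$.
\STATE \textbf{Step 3.} On $\D_3$, project $\hat e$ onto the set \eqref{K} to obtain $a$.
\STATE \textbf{Step 4.} Reject $\mathbb H_0$ if $T(a,\tilde X)$ exceeds the upper $\alpha$ quantile of $N(0,1)$.
\end{algorithmic}
\end{algorithm}

Several ingredients are borrowed. Adjusting the response for features that predict $X$ is the double selection idea of \citet{bch}. Pooling regressions is familiar from multi-task learning \citep{lounici}, although we assume no common support. The ranking follows \citet{fanlv}, and the blockwise median is the median-of-means device \citep{lugosi}. Inequality constraints like those in \eqref{K} appear in \citet{zhu}, and \citet{gu2} moves ML-based weights to a nearest balanced point. Conditioning on the responses and nuisance covariates, as we do in the proofs, is used by \citet{shah}. The new step is to pool the residual regressions so as to control the error of $\hat m$ in operator norm.

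\subsection{Asymptotic null distribution}

\begin{assumption}
\label{a1}
$\tr(\Sigma^4)=o(\tau^4)$.
\end{assumption}

\begin{assumption}
\label{a2}
Almost surely, $\E(\eta\eta^\top\mid Z)\succeq c\Sigma$ and $\E\{(v^\top\eta)^4\mid Z\}\le C(v^\top\Sigma v)^2$ for all $v$.
\end{assumption}

\begin{assumption}
\label{a3}
$\sigma^2=\E\epsilon^2\ge c$, and conditionally on $Z$, $\|\epsilon\|_{\psi_2}\le C$.
\end{assumption}

\begin{assumption}
\label{a4}
$\E_1\{g^*(Z)-\hat g(Z)\}^2=O_p(r^2)$ for a sequence $r\le1$.
\end{assumption}

\begin{assumption}
\label{a5}
$m-\hat m=\Delta^\top\phi+\rho$, where the $q\times p_1$ matrix $\Delta$ and the function $\rho$ are determined by $\D_1$. With probability tending to one, each column of $\Delta$ has at most $s$ nonzero entries, where $s\ge1$. Moreover, for a sequence $F$,
\[
\|\Delta\|_F=O_p(F),\qquad(\lambda^2+nr^2)\{\E_1\|\rho(Z)\|^4\}^{1/2}=o_p(\tau).
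\]
\end{assumption}

\begin{assumption}
\label{a6}
$\|v^\top\phi(Z)\|_{\psi_2}\le C\|v\|$ for all $v$, and $\E_1(\phi\rho^\top)=0$. With probability tending to one, $\max_j\|\hat\theta_j\|\le C$. With $u_j$ the $j$-th coordinate vector, $\kappa=\max_j\|\Sigma_\phi\hat\theta_j-u_j\|$ satisfies $n\kappa^2F^2=O_p(L\tau)$.
\end{assumption}

Assumptions \ref{a1} and \ref{a2} are versions of the trace and moment conditions of \citet{shi} for $\eta$ given $Z$. They allow $Z$ to create large spikes in the covariance matrix of $X$. Heteroscedasticity in $Z$ is also allowed. Assumption \ref{a4} does not require consistency. The remainder $\rho$ accommodates a small approximation error and is zero in exactly sparse models. Assumption \ref{a6} is needed only in case (a) below.

\begin{theorem}
\label{thm:null}
Let \eqref{lambda} and Assumptions \ref{a1}--\ref{a5} hold, together with at least one of the following:
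\begin{itemize}
\item[(a)] Assumption \ref{a6} holds, $F^2=o(\tau)$ and $sLr^2\to0$;
\item[(b)] $s\lambda^2F^2=o(\tau)$.
\end{itemize}
Then, under $\mathbb H_0$, $T_n\dto N(0,1)$ as $n\to\infty$. In case (b) this remains true if Step 2 is omitted and $\hat J=\emptyset$.
\end{theorem}

The requirement $sLr^2\to0$ involves neither $p_1$ nor $\Sigma$. The reason is that screening leaves only rows of $\Delta$ with squared norm $O_p(L\tau/n)$. Since the columns are sparse, the remaining matrix has squared operator norm $O_p(sL\tau/n)$. The factor $\tau$ then cancels against the standard deviation of the statistic.

\begin{remark}
\label{rem:sparse}
By the \emph{sparse setting} we mean the following. The eigenvalues of $\Sigma$ and $\Sigma_\phi$ lie in $[c,C]$, $p_1\to\infty$ and $\log p_1=O(L)$. The features are sub-Gaussian as in Assumption \ref{a6}, and the coordinates of $\eta$ are uniformly sub-Gaussian given $Z$. Each coordinate of $m$ is a combination of $O(s)$ features, and $sL=o(n)$. Finally, $\Sigma_\phi$ is known, or its inverse has a bounded number of nonzero entries per row.

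In this setting, coordinatewise Lasso fits have $O(s)$ nonzero coefficients and squared errors of order $r_m^2=sL/n$ \citep{bickel,bc}. Thus $\rho=0$ and $F^2=p_1r_m^2$. Either $\kappa=0$, or the nodewise Lasso gives $\kappa^2=O_p(L/n)$ \citep{vdg}. Hence Assumption \ref{a6} follows from $F^2=o(\tau)$, and case (a) becomes
\[
r_m^2\sqrt{p_1}\to0\qquad\text{and}\qquad nr^2r_m^2\to0.
\]
Case (b) becomes \eqref{c3} if $\lambda^2/L$ diverges slowly enough. Both cases force $p_1=o(n^2)$, which is the range in which the oracle signal-to-noise ratio can diverge for bounded $\beta$. For general $\Sigma$ and $F^2=r_m^2\tr(\Sigma)$, the same conditions apply with $p_1$ replaced by $\tr^2(\Sigma)/\tr(\Sigma^2)$.
\end{remark}

\begin{remark}
\label{rem:fail}
Orthogonalization alone does not give Theorem \ref{thm:null}. Let $p_1=p_2=n$ and $\phi(Z)=Z$, and let $Z,\eta,\epsilon$ be independent and standard normal. Take $\beta=0$, $X_l=n^{-1/2}Z_1+\eta_l$ for every coordinate $l$, and $g(Z)-\hat g(Z)=rZ_1$, where $Z_1$ is the first coordinate of $Z$. A Lasso whose penalty is a large multiple of $\sqrt{L/n}$ returns $\hat m=0$ with probability tending to one. Apply Lemma \ref{lem:clt} to $T(\hat e,X)$ with $n^{1/4}r\to\infty$. Here $\|\mu\|^2\asymp_pn^2r^2$, $D=O_p(n)$ and $n\tau=n^{3/2}$, so the statistic diverges. The plug-in and orthogonalized tests therefore have size tending to one. For $T_n$, case (a) allows $r=o(1/\sqrt{\log n})$, and case (b) with $\lambda=\log n$ allows every $r\le1$.
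\end{remark}

\subsection{Power analysis}

Define
\[
\SNR=\frac{n\beta^\top\Sigma^2\beta}{\sqrt{2\tr(\Sigma^2)}},\qquad\sigma_e^2=\sigma^2+\beta^\top\Sigma\beta,\qquad\hat\sigma^2=\|a\|^2/n.
\]
Since $a$ is a nonlinear function of the responses, we study power under Gaussian noise. The law of $Z$ need not be Gaussian.

\begin{assumption}
\label{a7}
The vector $(\eta,\epsilon)$ is Gaussian and independent of $Z$, and $\beta^\top\Sigma\beta=O(1)$.
\end{assumption}

\begin{theorem}
\label{thm:power}
Let the conditions of Theorem \ref{thm:null}, other than $\mathbb H_0$, hold together with Assumption \ref{a7}. If $\SNR=O(1)$, then
\[
T_n-\SNR/\hat\sigma^2\dto N(0,1)\qquad\text{and}\qquad T(e,\eta)-\SNR/\sigma_e^2\dto N(0,1).
\]
Here $\hat\sigma^2\asymp_p1$, and $\hat\sigma^2=\sigma_e^2+o_p(1)$ if $r\to0$. If $\SNR\to\infty$, then both statistics tend to infinity in probability.
\end{theorem}

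Thus, when $r\to0$, the test has the local power of the oracle computed on the same $n$ observations. In case (b), an inconsistent $\hat g$ costs at most a constant factor in the signal-to-noise ratio.

\section{Tests for general function classes}
\label{sec:class}

We now drop sparsity and all conditions on the law of $Z$. Let $\G$ be a known finite class of functions of $Z$, such as trees or neural networks with parameters stored to finite precision. Put $H=\log(|\G|\vee n)$ and $r_m^2=H/n$.

\begin{assumption}
\label{a8}
Every coordinate of $m$ belongs to $\G$, and $p_1\to\infty$. Conditionally on $Z$, the covariance matrix of $\eta$ is at least $cI$, and $\|v^\top\eta\|_{\psi_2}\le C\|v\|$ for all $v$.
\end{assumption}

This implies Assumptions \ref{a1} and \ref{a2}, with $\tau\asymp\sqrt{p_1}$. Here we pool the regressions by fitting them jointly on $\D_3$. Identify $f\in\G$ with $(f(Z_i))_{i\le n}$. For a matrix or vector $M$ with $n$ rows, let $\|M\|_{(k)}$ be the maximum of $\|PM\|$ over the orthogonal projections $P$ onto spans of at most $2k$ members of $\G$. With $k=\lceil\sqrt{p_1}\rceil$, define a seminorm by
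\begin{align}
\label{semi}
\|M\|_\G^2=\|M\|_{(k)}^2+k^{-1}\sum_{l=1}^{p_1}\|M_l\|_{(1)}^2.
\end{align}
Let $\mathbb X$ have rows $X_i^\top$. Let $\check M$ minimize $\|\mathbb X-M\|_\G$ over matrices with columns in $\G$, and let $\check X_i^\top$ be the rows of $\mathbb X-\check M$. Set $\check T_n=T(\hat e,\check X)$.

\begin{theorem}
\label{thm:class}
Let Assumptions \ref{a3}, \ref{a4} and \ref{a8} hold, and suppose that
\[
(H+\sqrt{p_1})\sqrt{p_1}=o(n),\qquad(H+\sqrt{p_1})\,r^2\to0.
\]
Then $\check T_n\dto N(0,1)$ under $\mathbb H_0$. Under Assumption \ref{a7} with $\SNR=O(1)$, we have $\check T_n-\SNR/\sigma_e^2\dto N(0,1)$.
\end{theorem}

For small classes we use $T_n$ instead. Fit each coordinate of $\hat m$ by least squares over $\G$ on $\D_1$, and take $\hat J=\emptyset$. As features, take the nonzero differences $f-f'$ of members of $\G$, scaled to unit $L_2$ norm. The scale factors need not be known, since they cancel in \eqref{K}.

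\begin{corollary}
\label{cor:class}
Let Assumptions \ref{a3}, \ref{a4} and \ref{a8} hold, let the members of $\G$ be bounded by $C$, and let $p_1=o(n^{2/3})$. Use $\check T_n$ if $H\ge\sqrt{p_1}$. Otherwise use $T_n$ as just described, with $\lambda^2=H(n/p_1^{3/2})^{1/2}$. If $r_m^2\sqrt{p_1}\to0$ and $nr^2r_m^2\to0$, then this statistic satisfies both conclusions of Theorem \ref{thm:class}.
\end{corollary}

\section{Sharpness of the rate conditions}
\label{sec:lower}

Following \citet{bkw}, we treat the fitted function as given, with only a bound on its error available. We take $\hat g=0$. Let $\mathcal P_0(s,r)$ consist of the null models
\[
X=W^\top Z+\eta,\qquad Y=\gamma^\top Z+\epsilon,\qquad\|\gamma\|\le r,
\]
in which each column of $W$ has at most $s$ nonzero entries. Here $Z\sim N(0,I_{p_2})$, $\eta$ and $\epsilon$ are independent centered Gaussian variables, with $\mathrm{Cov}(X)=I$, $\mathrm{Var}(Y)=1$, $\Sigma\succeq I/2$ and $\sigma^2\ge1/2$.

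Let $Q_\beta$ be the alternative in which $X$ and $Z$ are independent standard normal vectors and $Y=X^\top\beta+\epsilon$, with independent $\epsilon\sim N(0,1-\|\beta\|^2)$. Under $Q_\beta$ the estimator $\hat g=0$ is exact.

\begin{theorem}
\label{thm:lower}
Let $36\log^2N\le p_1\le N^2$, $p_2\ge N^4$, $s\in\{1,2,\dots\}$ and $0<r\le1$. There is a vector $\beta$ with $\|\beta\|\le1/8$ and
\begin{align}
\label{min}
\frac{N\|\beta\|^2}{\sqrt{p_1}}\ge2^{-10}\min\Big\{\frac{Nr^2}{\sqrt{p_1}},\ sr^2,\ \frac{s^2\sqrt{p_1}}N\Big\}
\end{align}
such that every test $\psi$ based on $N$ observations satisfies
\[
\E_{Q_\beta}\psi\le\sup_{P\in\mathcal P_0(s,r)}\E_P\psi+CN^{-1/2}.
\]
\end{theorem}

Suppose that the minimum in \eqref{min} stays away from zero. Then the power of the oracle at $Q_\beta$ stays above its level by a positive margin, while that of a uniformly valid test does not. If $\log p_2=O(\log N)$, the three terms are the quantities in \eqref{c1}, \eqref{c2} and \eqref{c3}, up to logarithmic factors. Taking $s=p_2$ leaves only the first term, so \eqref{c1} cannot be relaxed when $m$ is unrestricted.

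For example, take $p_1=n$ and $s\asymp n^{1/3}$ in the sparse setting, with $p_2$ polynomial in $n$. Condition \eqref{c1} asks for $r=o(n^{-1/4})$. The condition for plain orthogonalization is more demanding, and \eqref{c3} fails. Theorem \ref{thm:null}(a) needs only $r=o(n^{-1/6}/\sqrt{\log n})$, and Theorem \ref{thm:lower} shows that the exponent $1/6$ is optimal.

\section{Discussions and conclusions}
\label{sec:disc}

In the settings of Remark \ref{rem:sparse} and Corollary \ref{cor:class}, and when $r_m^2\sqrt{p_1}\to0$, the product-rate condition for one coefficient also suffices for a quadratic-form test of $p_1$ coefficients. The gain comes from treating the auxiliary regressions jointly.

Several questions remain. We have not determined the exact logarithmic factors, and our power results assume Gaussian noise. For general classes, the fit in Section \ref{sec:class} uses exhaustive search, and we do not establish \eqref{c2} in general when $H$ is much smaller than $\sqrt{p_1}$ and $p_1\ge n^{2/3}$. The results are theoretical, and we report no numerical study of the finite-sample choice of $\lambda$.

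\appendix
\section{Technical proofs}

We repeatedly use Markov's inequality to pass from the order of a conditional mean to that of the nonnegative variable itself. Assumption \ref{a1} gives $\|\Sigma\|=o(\tau)$.

\subsection{A conditional limit theorem}

The martingale argument below is of the type used by \citet{chenqin}.

\begin{lemma}
\label{lem:clt}
Let Assumption \ref{a1} hold. Given a $\sigma$-field $\A$, let $\zeta_1,\dots,\zeta_n$ be independent and centered, with covariance matrices $\Sigma_i\succeq c\Sigma$ and with $\E\{(v^\top\zeta_i)^4\mid\A\}\le C(v^\top\Sigma v)^2$ for all $v$. Let $a\in\R^n$ and $d_1,\dots,d_n\in\R^{p_1}$ be $\A$-measurable, with $\|a\|^2\asymp_pn$ and $\|a\|_\infty^2=o_p(n)$. Put
\[
\mu=\sum_ia_id_i,\qquad D=\sum_ia_i^2\|d_i\|^2,\qquad V=2\sum_{i\ne j}a_i^2a_j^2\tr(\Sigma_i\Sigma_j).
\]
Then $\sqrt V\asymp_pn\tau$, and the following hold.
\begin{itemize}
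\item[(i)] If $D=o_p(n\tau)$ and $\|\mu\|^2=O_p(n\tau)$, then the denominator of $T(a,\zeta+d)$ is $\sqrt V\{1+o_p(1)\}$, and $T(a,\zeta+d)-\|\mu\|^2/\sqrt V\dto N(0,1)$.
\item[(ii)] If $n\tau+D=o_p(\|\mu\|^2)$, then $T(a,\zeta+d)\to\infty$ in probability.
\end{itemize}
\end{lemma}

\begin{proof}
All moments are conditional on $\A$. Let $x=a/\|a\|$ and $\delta=\|x\|_\infty^2=o_p(1)$. The moment bound gives $\Sigma_i\preceq C\Sigma$. Hence $\tr(\Sigma_i\Sigma_j)\asymp\tau^2$ and $\sqrt V\asymp_pn\tau$.

By expanding fourth powers, the partial sums $S_j=\sum_{i\le j}x_i\zeta_i$ also satisfy $\E(v^\top S_j)^4\le C(v^\top\Sigma v)^2$. For $A\succeq0$, a spectral decomposition and Minkowski's inequality then give
\begin{align}
\label{quad}
\E(\zeta_i^\top A\zeta_i)^2+\E(S_j^\top AS_j)^2\le C\,\tr^2(A\Sigma).
\end{align}
The sum $U=\sum_{i\ne j}x_ix_j\zeta_i^\top\zeta_j$ has variance $V/\|a\|^4$ and martingale differences $M_j=2x_j\zeta_j^\top S_{j-1}$. By \eqref{quad}, $\sum_j\E M_j^4\le C\delta\tau^4$. The predictable variation is $Q=4\sum_jx_j^2S_{j-1}^\top\Sigma_jS_{j-1}$, and
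\begin{align*}
\mathrm{Var}(S_{j-1}^\top\Sigma_jS_{j-1})
&=\sum_{i<j}x_i^4\,\mathrm{Var}(\zeta_i^\top\Sigma_j\zeta_i)+2\sum_{i\ne i';\ i,i'<j}x_i^2x_{i'}^2\tr(\Sigma_j\Sigma_i\Sigma_j\Sigma_{i'})\\
&\le C(\delta\tau^4+\|\Sigma\|^2\tau^2).
\end{align*}
Since $\sum_jx_j^2=1$, we get $\mathrm{Var}(Q)=o_p(\tau^4)$. The theorem of \citet{heyde} bounds the Kolmogorov distance between the standardized $U$ and $N(0,1)$ by
\[
C\Big[\Big\{\sum_j\E M_j^4+\mathrm{Var}(Q)\Big\}\Big/\mathrm{Var}^2(U)\Big]^{1/5}=o_p(1).
\]
Thus $\|a\|^2U/\sqrt V\dto N(0,1)$.

The numerator of $T(a,\zeta+d)$ equals
\[
\|a\|^2U+2\sum_ia_i\zeta_i^\top(\mu-a_id_i)+\|\mu\|^2-D.
\]
The second term is centered with variance at most $C\|\Sigma\|\|a\|^2(\|\mu\|^2+D)$. It is therefore $o_p[\{n\tau(\|\mu\|^2+D)\}^{1/2}]$.

For the denominator, \eqref{quad} gives $\E(\zeta_i^\top\zeta_j)^4\le C\tau^4$ for $i\ne j$. Terms with disjoint index pairs are independent, so $\sum_{i\ne j}x_i^2x_j^2(\zeta_i^\top\zeta_j)^2$ has variance at most $C\delta\tau^4$. Hence the denominator at $d=0$ is $\sqrt V\{1+o_p(1)\}$. By the triangle inequality, adding $d$ changes it by at most
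\[
\sqrt2D+2\sqrt2\Big\{\sum_{i\ne j}a_i^2a_j^2(\zeta_i^\top d_j)^2\Big\}^{1/2}=\sqrt2D+o_p(\sqrt{n\tau D}),
\]
because the sum in braces has mean at most $C\|\Sigma\|\|a\|^2D$. Both assertions follow.
\end{proof}

\subsection{The adjusted residuals and the screening step}

In this subsection the conditions of Theorem \ref{thm:null} are in force, under either $\mathbb H_0$ or Assumption \ref{a7}. Let $\mathcal F$ be generated by $\D_1$, $\D_2$ and the nuisance covariates in $\D_3$. Given $\mathcal F$, the $e_i$ are independent, centered and uniformly sub-Gaussian.

Write $\hat e=e+h$ with $h_i=g^*(Z_i)-\hat g(Z_i)$. Then $h$ is $\mathcal F$-measurable and $\|h\|^2=O_p(nr^2)$. Let $P$ be the orthogonal projection onto the span of $\{\Phi_j:j\in\hat J\}$, and put $e^\circ=(I-P)e$.

\begin{lemma}
\label{lem:edit}
We have $\|a-e^\circ\|\le\|h\|$ with probability tending to one. Moreover,
\[
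\|a-e\|^2=O_p(nr^2+n/L),\qquad a^\top e=n\sigma_e^2+o_p(n),\qquad\|a\|^2\asymp_pn.
\]
\end{lemma}

\begin{proof}
Given $\mathcal F$, each $e_i^\circ$, and each $\Phi_j^\top e^\circ/\|\Phi_j\|$ with $\Phi_j\ne0$, is a linear form in $e$ with coefficient norm at most one. With probability tending to one, all of them are at most $C\sqrt L$ in absolute value. On this event $\pm te^\circ\in\K$ for $t=\lambda/(C\sqrt L)$, and $t\to\infty$.

Since $\K$ lies in the kernel of $P$ and contains $e^\circ$, the projection of $e$ onto $\K$ is $e^\circ$. Projection onto a closed convex set is nonexpansive, so $\|a-e^\circ\|\le\|h\|$. Also $\E(\|Pe\|^2\mid\mathcal F)\le Cn/L$, which gives the bound on $\|a-e\|^2$.

The projection satisfies $(\hat e-a)^\top(x-a)\le0$ for all $x\in\K$. Taking $x=\pm te^\circ$ gives
\[
t\,|(\hat e-a)^\top e^\circ|\le(\hat e-a)^\top a\le\|\hat e\|^2/4=O_p(n).
\]
As $Pa=0$ and $h^\top e=O_p(\sqrt n)$, it follows that
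\[
a^\top e=a^\top e^\circ=\|e\|^2+h^\top e-\hat e^\top Pe+o_p(n)=n\sigma_e^2+o_p(n).
\]
Finally, $a^\top e/\|e\|\le\|a\|\le\|\hat e\|$, where the upper bound uses $0\in\K$.
\end{proof}

\begin{lemma}
\label{lem:screen}
In case (a), let $\Delta^\circ$ be $\Delta$ with the rows in $\hat J$ replaced by zero. Then
\[
\|\Delta^\circ\|^2=O_p(sL\tau/n),\qquad\|\Phi\Delta^\circ\|^2=O_p(sL\tau).
\]
\end{lemma}

\begin{proof}
We may assume $q>\lfloor n/L\rfloor$, since otherwise $\Delta^\circ=0$. Condition on $\D_1$. With probability tending to one, the columns of $\Delta$ are $s$-sparse, $\max_j\|\hat\theta_j\|\le C$, and $\|\Delta\|_F^2+(\E_1\|\rho\|^4)^{1/2}\le\tau$. We work on this event.

Fix $j$ and put $\xi=\{\hat\theta_j^\top\phi(Z)\}\tilde X$, where $\tilde X=\eta+\Delta^\top\phi+\rho$. Its mean is $\nu_j=\Delta^\top\Sigma_\phi\hat\theta_j$, so $\|\nu_j-\Delta_{j\cdot}^\top\|\le\kappa\|\Delta\|_F$. Its second moment matrix is
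\[
\Omega=\E_1\{(\hat\theta_j^\top\phi)^2\eta\eta^\top\}+\E_1\{(\hat\theta_j^\top\phi)^2(\Delta^\top\phi+\rho)(\Delta^\top\phi+\rho)^\top\}.
\]
The first term is at most $C\Sigma$. The second has trace at most $C\tau$ by the Cauchy--Schwarz inequality. Hence $\|\Omega\|\le\|\Omega\|_F\le C\tau$.

The $U$-statistic \eqref{screen} has mean $\|\nu_j\|^2$ and variance at most
\[
\frac{4\nu_j^\top\Omega\nu_j}{n_0}+\frac{2\|\Omega\|_F^2}{n_0(n_0-1)}\le C\Big(\frac{\tau\|\nu_j\|^2}{n_0}+\frac{\tau^2}{n_0^2}\Big).
\]
By Chebyshev's inequality, it is within $\|\nu_j\|^2/2+C\tau/n_0$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-2L}$. Take a union bound over $j$ and use $n_0\asymp n/L$. With probability tending to one,
\[
\|\Delta_{j\cdot}\|^2/4-t_n\le\hat U_j\le3\|\Delta_{j\cdot}\|^2+t_n\qquad\text{for all }j,
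\]
where $t_n=CL\tau/n+3\kappa^2\|\Delta\|_F^2=O_p(L\tau/n)$.

If $j\notin\hat J$, then $\hat U_j$ is at most the average of the selected values, and so at most $3\|\Delta\|_F^2/\lfloor n/L\rfloor+t_n$. Therefore $\max_j\|\Delta^\circ_{j\cdot}\|^2=O_p(L\tau/n)$. For a unit vector $u\in\R^q$, column sparsity gives
\[
\sum_l\Big(\sum_ju_j\Delta^\circ_{jl}\Big)^2\le s\sum_l\sum_ju_j^2(\Delta^\circ_{jl})^2\le s\max_j\|\Delta^\circ_{j\cdot}\|^2.
\]
This proves the first claim.

For the second, condition also on $\D_2$, and let $\Phi^c=\Phi-\E\Phi$. For a unit vector $x\in\R^n$, the vector $y=\Phi^{c\top}x$ satisfies $\E\exp(v^\top y)\le\exp(C\|v\|^2)$ for all $v$. For such a vector and a fixed matrix $M$, the inequality of \citet{hsu} gives
\[
\Pr\{\|M^\top y\|^2>C(\|M\|_F^2+t\|M\|^2)\}\le e^{-t}.
\]
Apply this with $M=\Delta^\circ$ and $t=2n$ on a $1/2$-net of the sphere with at most $5^n$ points. Since $\|\E\Phi\|\le C\sqrt n$, we obtain $\|\Phi\Delta^\circ\|^2=O_p(\|\Delta\|_F^2+n\|\Delta^\circ\|^2)=O_p(sL\tau)$.
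\end{proof}

\begin{lemma}
\label{lem:bias}
Let $b_i=m(Z_i)-\hat m(Z_i)$. In both cases (a) and (b),
\[
\Big\|\sum_ia_ib_i\Big\|^2+\sum_ia_i^2\|b_i\|^2=o_p(n\tau).
\]
\end{lemma}

\begin{proof}
It suffices to treat the two parts of $b_i$ separately. For an $\mathcal F$-measurable matrix $M$,
\begin{align}
\label{noise}
\E(\|M^\top e^\circ\|^2\mid\mathcal F)\le C\|M\|_F^2.
\end{align}
Let $R$ have rows $\rho(Z_i)^\top$. By \eqref{noise} and Lemma \ref{lem:edit}, $\|R^\top a\|^2=O_p\{(1+nr^2)\|R\|_F^2\}$. Also $\sum_ia_i^2\|R_{i\cdot}\|^2\le\lambda^2\|R\|_F^2$. Since $\|R\|_F^2=O_p(n\E_1\|\rho\|^2)$, both terms are $o_p(n\tau)$ by Assumption \ref{a5}.

It remains to treat $B=\Phi\Delta$. In case (b), sparsity and the constraints in \eqref{K} show that each of $\|B^\top a\|^2$ and $\sum_ia_i^2\|B_{i\cdot}\|^2$ is at most
\[
s\lambda^2\sum_{j,l}\Delta_{jl}^2\|\Phi_j\|^2=O_p(ns\lambda^2F^2)=o_p(n\tau).
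\]

In case (a), the vector $a-e^\circ$ is orthogonal to the selected features. Hence
\[
B^\top a=B^\top e^\circ+(\Phi\Delta^\circ)^\top(a-e^\circ).
\]
Here $\|B\|_F^2=O_p(nF^2)$. By \eqref{noise} and Lemmas \ref{lem:edit} and \ref{lem:screen},
\[
\|B^\top a\|^2=O_p(nF^2+sL\tau\cdot nr^2)=o_p(n\tau).
\]
Given $\D_1$, the triangle inequality bounds the sub-exponential norm of $\|B_{i\cdot}\|^2$ by $C\|\Delta\|_F^2$. Thus $\max_i\|B_{i\cdot}\|^2=O_p(F^2\log n)$. Since $Lr^2\to0$, Lemma \ref{lem:edit} gives $\|a-e\|^2=O_p(n/L)$. Consequently
\[
\sum_ia_i^2\|B_{i\cdot}\|^2\le2\sum_ie_i^2\|B_{i\cdot}\|^2+2\|a-e\|^2\max_i\|B_{i\cdot}\|^2=O_p(nF^2)=o_p(n\tau).\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{thm:null} and \ref{thm:power}}

Let $\A$ be generated by $\mathcal F$ and $Y_1,\dots,Y_n$. Then $a$ and the $b_i$ are $\A$-measurable, $\|a\|^2\asymp_pn$, and $\|a\|_\infty^2\le\lambda^2=o(n)$.

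Under $\mathbb H_0$, the $\eta_i$ are independent given $\A$, and $\eta_i$ has the law of $\eta$ given $Z=Z_i$. Apply Lemma \ref{lem:clt}(i) with $\zeta_i=\eta_i$ and $d_i=b_i$. Lemma \ref{lem:bias} gives $\|\mu\|^2+D=o_p(n\tau)$, and Theorem \ref{thm:null} follows. Case (b) used only that $\hat J$ is $\mathcal F$-measurable and has at most $n/L$ elements, so $\hat J=\emptyset$ is allowed.

Under Assumption \ref{a7}, put $\zeta_i=\eta_i-\Sigma\beta e_i/\sigma_e^2$. These Gaussian vectors are independent of $\A$, with covariance matrix $\Sigma_0=\Sigma-\Sigma\beta\beta^\top\Sigma/\sigma_e^2$. We have $(\sigma^2/\sigma_e^2)\Sigma\preceq\Sigma_0\preceq\Sigma$ and $\|\Sigma-\Sigma_0\|_F\le\|\Sigma\|=o(\tau)$. Take $d_i=b_i+\Sigma\beta e_i/\sigma_e^2$. Then $\sqrt V=\sqrt2n\hat\sigma^2\tau\{1+o_p(1)\}$, and Lemmas \ref{lem:edit} and \ref{lem:bias} give
\begin{align*}
\mu&=n\Sigma\beta\{1+o_p(1)\}+o_p(\sqrt{n\tau}),\\
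D&\le o_p(n\tau)+C\|\Sigma\beta\|^2\|a\|_\infty^2\|e\|^2=o_p(n\tau+n^2\|\Sigma\beta\|^2).
\end{align*}
Lemma \ref{lem:clt}(i) now applies if $\SNR=O(1)$, and Lemma \ref{lem:clt}(ii) applies if $\SNR\to\infty$. The claims about $\hat\sigma^2$ follow from Lemma \ref{lem:edit}. The same argument with $a=e$ and $b_i=0$ treats the oracle. \qed

\subsection{Proofs of Theorem \ref{thm:class} and Corollary \ref{cor:class}}

Put $\omega=(H+\sqrt{p_1})\sqrt{p_1}=o(n)$, and let $\Xi$ have rows $\eta_i^\top$. Write $\mathbb X-\check M=\Xi+B$. Each column of $B$ is a difference of two members of $\G$.

\emph{Step 1: the operator norm of $B$.} Condition on the $Z_i$. For a fixed projection $P$ of rank at most $2k$, a net argument gives $\|P\Xi\|^2\le C(k+p_1+t)$ with probability at least $1-e^{-t}$. There are at most $e^{2kH}$ projections in the definition of $\|\cdot\|_{(k)}$, so $\|\Xi\|_{(k)}^2=O_p(kH+p_1)$. The same argument for one column gives $\E\|\Xi_l\|_{(1)}^2\le CH$. Hence $\|\Xi\|_\G^2=O_p(\omega)$. The true mean matrix is a candidate in the minimization, so $\|B\|_\G\le2\|\Xi\|_\G$.

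We next use Maurey's sampling argument \citep{pisier}. Fix a unit vector $v\in\R^{p_1}$ with $Bv\ne0$, and put $S=\sum_l|v_l|\|B_l\|\le\|B\|_F$. Consider the random vector equal to $S\,\mathrm{sign}(v_l)B_l/\|B_l\|$ with probability $|v_l|\|B_l\|/S$. The average of $k$ independent copies has mean $Bv$ and mean squared error at most $S^2/k$. Hence some span of at most $2k$ members of $\G$ is within squared distance $\|B\|_F^2/k$ of $Bv$. Since $\|B_l\|_{(1)}=\|B_l\|$, Pythagoras' theorem yields
\[
\|B\|^2\le\|B\|_{(k)}^2+\|B\|_F^2/k=\|B\|_\G^2=O_p(\omega).
\]

\emph{Step 2: replacing $\check X$ by $\eta$.} Let $G^0=B\Xi^\top+\Xi B^\top+BB^\top$, and let $G$ be $G^0$ with its diagonal set to zero. Net arguments give $\|\Xi\|^2=O_p(n)$ and $\max_i\|\eta_i\|^2=O_p(p_1+\log n)=O_p(\omega)$. As $G^0$ has rank at most $2p_1$,
\[
\|G\|^2=O_p(n\omega),\qquad\|G\|_F^2=O_p(np_1\omega)=o_p(n^2p_1),\qquad\|G^0\|_\infty=O_p(\omega).
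\]
Write $\hat e=\epsilon+w$, where $\epsilon=(\epsilon_i)_{i\le n}$ and $w=h+\Xi\beta$. Under both hypotheses of the theorem, $n\|\beta\|^2=O(\sqrt{p_1})$. Also $\|\Xi^\top h\|^2=O_p(p_1nr^2)$, by conditioning on $\mathcal F$. Therefore
\[
\omega\|w\|^2=o_p(n\sqrt{p_1}),\qquad\|\Xi^\top w\|^2=O_p(n\sqrt{p_1}).
\]
Given $\D_1$ and all covariates, $G$ and $w$ are fixed, and the $\epsilon_i$ are independent and centered with bounded variances. Thus $\epsilon^\top G\epsilon=O_p(\|G\|_F)$ and $\epsilon^\top Gw=O_p(\|G\|\|w\|)$. In addition,
\[
|w^\top Gw|\le2\|B\|\|w\|\|\Xi^\top w\|+(\|B\|^2+\|G^0\|_\infty)\|w\|^2.
\]
All three terms are $o_p(n\sqrt{p_1})$, and hence so is $\hat e^\top G\hat e$. The same conditioning gives
\[
\sum_{i\ne j}\hat e_i^2\hat e_j^2G_{ij}^2=O_p\big(\|G\|_F^2+\|G\|^2\|w\|^2+\|G^0\|_\infty^2\|w\|^4\big)=o_p(n^2p_1).
\]
The numerators of $\check T_n$ and $T(\hat e,\eta)$ therefore differ by $o_p(n\tau)$, and so do their denominators.

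Since $r\to0$, both $\|\hat e\|^2$ and $\hat e^\top e$ equal $n\sigma_e^2+o_p(n)$, and $\|\hat e\|_\infty^2=o_p(n)$. The argument of the preceding subsection, with $a=\hat e$ and $b_i=0$, gives the two stated limits for $T(\hat e,\eta)$. It also shows that the denominator is of exact order $n\tau$. This proves Theorem \ref{thm:class}.

\emph{Step 3: the corollary.} By passing to subsequences, we may treat its two cases separately. If $H\ge\sqrt{p_1}$, Theorem \ref{thm:class} applies directly.

Suppose that $H<\sqrt{p_1}$. Fix a coordinate $l$ and $f\in\G$, and put $\delta=f-m_l$. A Chernoff bound shows that $f$ fits $\D_1$ at least as well as $m_l$ with probability at most
\[
\{\E e^{-c\delta^2(Z)}\}^{|\D_1|}\le\exp\{-c'n\E\delta^2(Z)\},
\]
where the last step uses boundedness. A union bound gives $\Pr\{\E_1(\hat m_l-m_l)^2\ge x\}\le e^{H-c'nx}$, so the expected squared error is $O(H/n)$. Thus Assumption \ref{a5} holds with $s=1$, $\rho=0$ and $F^2=p_1H/n$. Moreover $L\le2H$, condition \eqref{lambda} holds, and $\lambda^2F^2/\tau\le C(p_1^{3/2}/n)^{1/2}\to0$. Since $r\to0$, case (b) of Theorems \ref{thm:null} and \ref{thm:power} completes the proof. \qed

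\subsection{Proof of Theorem \ref{thm:lower}}

We bound the chi-square divergence of a Gaussian mixture, as \citet{caiguo} and \citet{bradic} do for one coefficient. Our prior lets each active coordinate of $Z$ affect about $\sqrt{p_1}$ coordinates of $X$.

\emph{Step 1: the prior.} Put
\[
t=\lceil\sqrt{p_1}\rceil,\quad s_0=\min(s,\lfloor N/t\rfloor),\quad k=s_0t\le N,\quad w^2=\frac1{8N},\quad\gamma_0^2=\frac18\min\Big(\frac1N,\frac{r^2}k\Big).
\]
Build a random $k\times p_1$ zero-one matrix $A$ as follows. Divide its rows into $s_0$ groups of size $t$. Independently for each column and each group, put a single one in a uniformly chosen row.

Every column of $A$ sums to $s_0$, and every row sum is binomial with mean at most $t$. Let $\mathcal E$ be the event that all row sums are at most $2t$. Chernoff's bound gives $\Pr(\mathcal E^c)\le ke^{-t/3}\le1/N$. We draw $A$ conditionally on $\mathcal E$.

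Fix $k$ disjoint sets of $N^3$ coordinates of $Z$. Independently, assign row $j$ of $A$ to a uniformly chosen coordinate in the $j$-th set. On the assigned coordinates, let $W=wA$ and let every entry of $\gamma$ equal $\gamma_0$. All other entries are zero. Then $\|W\|^2\le2kw^2\le1/4$ and $\|\gamma\|^2\le r^2/8$. With $\Sigma=I-W^\top W$ and $\sigma^2=1-\|\gamma\|^2$, this defines a member of $\mathcal P_0(s,r)$.

The vector $\beta=W^\top\gamma$ has all entries equal to $s_0w\gamma_0$, so it is not random. It satisfies $\|\beta\|\le kw^2\le1/8$ and
\[
\frac{N\|\beta\|^2}{\sqrt{p_1}}=\frac1{64}\min\Big(\frac{s_0^2\sqrt{p_1}}N,\frac{s_0r^2\sqrt{p_1}}t\Big).
\]
Now \eqref{min} follows from $t\le2\sqrt{p_1}$, $s_0\ge\min\{s,N/(4\sqrt{p_1})\}$ and $r\le1$.

\emph{Step 2: the divergence.} Let $\tilde Y=(Y-X^\top\beta)/(1-\|\beta\|^2)^{1/2}$. Under $Q_\beta$, the vectors $Z$ and $(X,\tilde Y)$ are independent and standard normal. Under a null model from the prior, each is still standard normal, and their cross-covariance matrix is
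\[
S=(W,\tilde\gamma),\qquad\tilde\gamma=(\gamma-W\beta)/(1-\|\beta\|^2)^{1/2}.
\]
On the assigned coordinates, the entries of $W\beta$ lie in $[0,\gamma_0/4]$, so those of $\tilde\gamma$ lie in $[0,\sqrt2w]$. In particular, $S$ has nonnegative entries and $\|S\|^2\le1/2$.

For symmetric matrices $M,M'$ of norm less than one, a Gaussian integral shows that the likelihood ratios of $N(0,I+M)$ and $N(0,I+M')$ with respect to $N(0,I)$ have inner product $\det(I-MM')^{-1/2}$. Apply this with off-diagonal blocks $S$ and $S'$ from two independent draws of the prior. The chi-square divergence of the $N$-sample null mixture from $Q_\beta^N$ then satisfies
\[
1+\chi^2=\E\det(I-S^\top S')^{-N}=\E\det(I-\Gamma)^{-N}.
\]
Here $\Gamma=S_O{S'_O}^\top$, where $O\subset\{1,\dots,k\}$ is the set of rows assigned to the same coordinate in both draws, and $S_O,S_O'$ are the corresponding submatrices. An empty determinant equals one.

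Put $o_{ij}=\sum_lA_{il}A'_{jl}$. Then $0\le\Gamma_{ij}\le w^2(o_{ij}+2)$ and $\sum_jo_{ij}\le2k$. The row sums of $\Gamma$ are therefore at most $4kw^2\le1/2$. It follows that $\tr(\Gamma^u)\le2^{1-u}\sum_{j\in O}\max_i\Gamma_{ij}$ for every integer $u\ge1$. Summing the logarithmic series gives
\[
\det(I-\Gamma)^{-N}\le\exp\Big\{\frac14\sum_{j\in O}\big(2+\max_{i\le k}o_{ij}\big)\Big\}\le e^{|O|/2}\sum_f\exp\Big(\frac14\sum_{j\in O}o_{f(j)j}\Big),
\]
where $f$ ranges over the $k^{|O|}$ maps from $O$ to $\{1,\dots,k\}$.

Fix $A$, $O$ and $f$. We remove the conditioning of $A'$ on its event $\mathcal E$, at the cost of a factor $(1-1/N)^{-1}$. Then $\sum_{j\in O}o_{f(j)j}$ is a sum of independent Bernoulli variables, one for each column and row group of $A'$. Its mean is $\sum_{j\in O}\sum_lA_{f(j)l}/t\le2|O|$. Its exponential moment at $1/4$ is thus at most $\exp\{2|O|(e^{1/4}-1)\}$.

Since $\exp\{1/2+2(e^{1/4}-1)\}<3$ and $|O|$ is binomial with parameters $k$ and $N^{-3}$, we conclude that
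\[
1+\chi^2\le\frac{\E(3k)^{|O|}}{1-1/N}\le\frac{(1+3k/N^3)^k}{1-1/N}\le\frac{e^{3/N}}{1-1/N}.
\]
The total variation distance is therefore at most $CN^{-1/2}$, which proves the theorem. \qed

\end{document}
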